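# The Complexity of Pacing for Second-Price Auctions with Random Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers with budgets commonly bid by pacing, that is, by scaling all their values by one multiplier. In second-price auctions where each good attracts a fixed set of bidders, finding an equilibrium in these multipliers is PPAD-hard. Chen, Kroer and Kumar, who proved this, asked which correlated stochastic valuations are tractable.

We show that the hardness disappears in the mean-field model, where the bidders of each auction are drawn independently from a population that may depend arbitrarily on the good. Suppose that there are finitely many classes of buyers, and that the number of bidders is at least two, or is Poisson with mean bounded away from zero. Then the equilibrium multipliers are unique and adaptive pacing converges to them at a polynomial rate. For explicitly given markets, an approximate equilibrium can be computed in time polynomial in the input size and the number of bits of accuracy. No smoothness of the value distributions is needed.

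For finitely many buyers who enter each auction independently with probability at most $q$, the same conclusions hold once the price elasticity of supply exceeds $(1-q)^{-1/2}-1$. The problem is PPAD-hard at every elasticity below $q/(2-q)$. Both thresholds are $q/2+O(q^2)$. Finally, mean-field VCG position auctions with fixed outside bids are tractable when the slot weights form a convex sequence, and PPAD-hard otherwise.

## 1 Introduction

An online advertiser takes part in a very large number of auctions under a single budget. The usual way to respect that budget is *pacing*: she picks a multiplier in $(0,1]$ and bids that fraction of her value everywhere. In second-price auctions a strategy of this form is a best response (Balseiro et al., 2015). When everyone paces, the steady states are the *pacing equilibria* of Conitzer et al. (2022b), in which nobody overspends and only buyers who exhaust their budgets shade their bids.

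Chen et al. (2024) proved that finding such an equilibrium is PPAD-complete. The problem remains hard for every constant approximation (Chen and Li, 2025; Liu, 2026), and it is even hard to give all buyers low regret at once (Yang et al., 2026). The known convergence theorems rest on conditions on how spending responds to the multipliers, namely strong monotonicity (Balseiro and Gur, 2019) or diagonal dominance (Afiouni and Kroer, 2026). Chen et al. singled out the boundary as the main question left by their work: which kinds of correlated stochastic valuations are easy, and which are hard?

We show that values can be correlated arbitrarily, through the type of the good, provided that *participation* is sufficiently random. The literature has two standard models of participation. In the one used by the hardness results, each good comes with a fixed set of bidders. In the *mean-field* model (Balseiro et al., 2015, 2022), the bidders of each auction are sampled from a population. We prove that the second model is tractable, even with only two bidders per auction and an arbitrarily large gap between their bids. We then interpolate between the two models and locate the onset of hardness to first order in the entry probability.

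### 1.1 Main Contributions

Formal definitions are in Section 2. Values lie in $(0,1]$, there are $n$ buyers (or classes of buyers), and $\beta$ is the smallest per-auction budget. We use the $(\delta,\gamma)$-approximate equilibria of Chen et al. (2024).

In a mean-field market, a type of good $j$ is drawn first. Then $N$ bidders and their values are drawn i.i.d. from a distribution that depends on $j$. To ensure some competition we require $\Pr[N=1\mid j]\le\Lambda\Pr[N=2\mid j]$ for a finite $\Lambda$. This holds with $\Lambda=0$ if $N\ge2$, and with $\Lambda=2/\bar N$ if $N$ is Poisson with mean at least $\bar N$.

**Theorem 1.** *In every such mean-field second-price market:*

1. *A pacing equilibrium exists, and all pacing equilibria have the same multipliers $\alpha^*$.*
2. *If the market is given explicitly, a $(\delta,\gamma)$-approximate pacing equilibrium can be computed in time polynomial in its size, $\log(1/\delta)$ and $\log(1/\gamma)$.*
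3. *For every $\varepsilon>0$, adaptive pacing with a suitable constant step size satisfies $\mathbb E\|\alpha^t-\alpha^*\|_2^2\le\varepsilon$ for all $t\ge\mathrm{poly}(n,1/\beta,\Lambda,1/\varepsilon)$.*

The mean-field model is an idealization, since it lets two bidders with the same multiplier meet. So we next consider finite markets in which nobody competes with herself. In a *$(q,c)$-market*, the vector of values has an arbitrary joint distribution, and each buyer enters the auction by an independent coin of bias at most $q<1$. The seller uses a random reserve price under which supply has price elasticity at least $c$. The case $c=0$ includes auctions with no reserve. Let
$$c_q=\frac1{\sqrt{1-q}}-1 .$$

**Theorem 2.** *Part 2 of Theorem 1 holds for $(q,c)$-markets with $c\ge c_q$. If $c>c_q$, then parts 1 and 3 hold as well, with $(1+c)/(c-c_q)$ in place of $\Lambda$.*

**Theorem 3.** *For all rational constants $q\in(0,1)$ and $0\le c<q/(2-q)$, there is a constant $\delta>0$ such that finding a $(\delta,\delta)$-approximate pacing equilibrium of an explicit $(q,c)$-market is PPAD-hard.*

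Both thresholds are $q/2+O(q^2)$. At $q=0.1$, for example, the problem is hard for $c\le0.052$ and easy for $c\ge0.055$. Without elasticity, one can still reach an error proportional to $q$ when prices have a floor.

**Corollary 1.** *Consider an explicit $(q,c)$-market with $q\le1/2$ and any $c\ge0$, in which each value is at most $H\ge1$ times the floor price of its good. If $\gamma+qH<1$, a $(\delta,\gamma+qH)$-approximate pacing equilibrium can be computed in time polynomial in the size of the market, $\log(1/\delta)$ and $\log(1/\gamma)$.*

Random matching alone does not make pacing easy. The auction format matters too.

**Theorem 4.** *Fix rational slot weights $\theta_1\ge\dots\ge\theta_K>0=\theta_{K+1}$. Consider explicit mean-field markets that use the VCG position auction and allow fixed outside bids. If $\theta_k-\theta_{k+1}$ is nonincreasing in $k$, then part 2 of Theorem 1 holds. Otherwise, finding a $(\delta,\delta)$-approximate pacing equilibrium is PPAD-hard for some constant $\delta>0$.*

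In particular, one slot is easy and two identical slots are hard.

**Implications.** Balseiro et al. (2015) proved uniqueness of the multipliers in their fluid mean-field equilibrium under a P-matrix hypothesis on the Jacobian of spending, which they verified in special cases. For a Poisson number of bidders and any finite number of classes, Theorem 1 removes that hypothesis. Theorems 1 and 2 also show that the update rule of Balseiro and Gur (2019) converges without assuming strong monotonicity, densities or unconditionally independent values.

Theorem 2 also gives a platform a way to stabilize its market. It can add a random reserve with elasticity slightly above $c_q$. Each auction remains truthful, and a good whose top bid is $b$ is withheld with additional probability at most $c\ln(1/b)$.

### 1.2 Techniques Used

The positive results come from one structural fact: expected spending is a monotone operator of the *logarithms* of the multipliers.

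Move the log-multipliers in a direction $w$ and follow the $w$-weighted sum of payments. A change of winner can only increase this sum. Between such changes, its derivative is
$$w_{\text{winner}}\cdot w_{\text{runner-up}}\cdot\text{price}.$$
This term can be negative, and hardness reductions exploit that freedom. With two i.i.d. bidders, however, its expectation is $\mathbb E[ww'\min(b,b')]$, which is nonnegative because the kernel $\min$ is positive semidefinite. The argument extends to any number of bidders. A comparison with a first-price auction that has one bidder fewer then yields a quantitative bound that needs no density.

In a finite market the diagonal of this kernel is missing. We bound the loss by $c_q$ with an inequality of Hardy type, and elastic supply makes up for it. Below the threshold $q/(2-q)$, a chain of buyers amplifies small signals, which lets us simulate a circuit.

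### 1.3 Random Participation in Internet Advertising

A campaign usually reaches only some of the auctions that it would value. Candidate retrieval, frequency caps and limits on bid requests all thin out the competition. The parameter $q$ models this thinning as independent across buyers once the impression is known. The parameter $c$ models a seller whose outside option varies, for example with the value of the organic content that an ad would displace.

### 1.4 Additional Related Work

The closest work is that of Afiouni and Kroer (2026). They split the Jacobian of spending into a Laplacian and a price-effect matrix. Our identity (2) is an integrated form of that decomposition which allows ties. They prove uniqueness and convergence when each buyer's spending is more sensitive to her own multiplier than to all the others combined, and they verify this for logit markets with many comparable rivals.

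Our markets can be far from satisfying that condition. Consider a buyer who outbids $1/q$ rivals by a fixed margin. For small $c$, her spending has elasticity of order $c$ in her own multiplier and of order one in theirs.

Exact equilibria can be found efficiently with a constant number of buyers (Yan et al., 2026) or of goods (Huang et al., 2026). First-price pacing equilibria solve a convex program (Conitzer et al., 2022a), and our Lemma 4 is a form of that convexity. Our reduction borrows the threshold goods of Chen et al. (2024) and follows Chen and Li (2025) in starting from Pure-Circuit. Our algorithm uses the extragradient cut of Anagnostides et al. (2025).

## 2 Model

There are $n$ buyers with per-auction budgets $B_i\in(0,1]$, and $\beta=\min_iB_i$. An *auction* is a finite list of *entries*, each with an owner and a value. The seller, who is owner $0$, has exactly one entry, whose value in $[0,1]$ is the reserve price. Every other entry has an owner in $[n]$ and a value in $(0,1]$. A *market* consists of the budgets and a distribution over auctions.

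Given multipliers $\alpha\in(0,1]^n$, and with $\alpha_0=1$, an entry of owner $i$ and value $v$ bids $\alpha_iv$. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the sorted bids, padded with zeros. An *allocation rule* $x$ picks a winning entry in each auction, possibly at random. If the seller wins, the good is unsold. Otherwise the winner pays $b_{(2)}$. Define
$$S_i(\alpha,x)=\mathbb E\big[b_{(2)}\mathbf 1\{i\text{ wins}\}\big],\qquad W_i(\alpha,x)=\mathbb E\big[(\text{winning bid})\,\mathbf 1\{i\text{ wins}\}\big].$$

**Definition 1 (Pacing Equilibria).** For $\delta,\gamma\in[0,1)$, the pair $(\alpha,x)$ is a *$(\delta,\gamma)$-approximate pacing equilibrium* if:

- (a) The winning bid is always at least $(1-\delta)b_{(1)}$.
- (b) $S_i(\alpha,x)\le B_i$ for all $i$.
- (c) $S_i(\alpha,x)<(1-\gamma)B_i$ implies $\alpha_i\ge1-\gamma$.

A *pacing equilibrium* is the case $\delta=\gamma=0$.

We call $(\alpha,x)$ *valid* if it satisfies (a) with $\delta=0$. Valid pairs have $S_i\le W_i\le\alpha_i$.

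In both of our models an auction starts with a *type* $j$, drawn from an arbitrary distribution.

**Definition 2 (Mean-Field Markets).** The type determines a reserve price $r_j$, a distribution $D_j$ on $[n]\times(0,1]$, and the law of a number $N$. The buyers' entries are $N$ independent draws from $D_j$. We assume that $\mathbb E N<\infty$ and that $\Pr[N=1\mid j]\le\Lambda\Pr[N=2\mid j]$ for all $j$.

**Definition 3 ($(q,c)$-Markets).** The type determines a floor $r_j$, values $v_{ij}$ and probabilities $q_{ij}\in[0,q]$. Independently of the others, buyer $i$ has one entry of value $v_{ij}$ with probability $q_{ij}$, and none otherwise. The reserve price is $\max(r_j,\xi)$, where $\xi$ is independent and $\Pr[\xi\le t]=t^c$ on $[0,1]$. For $c=0$ this means $\xi=0$.

Suppose a reserve distribution $R$ on $[0,1]$ has elasticity at least $c$, meaning that $R(t)/t^c$ is nondecreasing. It then fits Definition 3: draw the floor from the distribution function $R(t)/t^c$ and include it in the type. The games of Chen et al. (2024) correspond, after rescaling, to $q=1$ and $c=0$.

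Let $b\ge p$ be the two largest among the buyers' bids and the floor, and suppose that $b$ belongs to a buyer. If she wins whenever $\xi<b$, her expected payment over $\xi$ is
$$\mathbb E\big[\max(p,\xi)\mathbf 1\{\xi<b\}\big]=\frac{c\,b^{1+c}+p^{1+c}}{1+c}.\tag{1}$$

A market is *explicit* if it has finitely many types and all its data are listed as rationals. In the mean-field case this means that each $D_j$ has finite support, and that $N$ is, for each type, either a fixed integer at least 2 written in unary or a Poisson variable with positive rational mean.

The *$\delta$-perturbation* of a market multiplies the value of each buyer's entry by an independent uniform factor in $[1-\delta,1]$, in the spirit of Borgs et al. (2007). Both classes are closed under perturbation, since the factors can be absorbed into $D_j$ or into the type. Letting the highest perturbed bid win defines an allocation rule for the original market that satisfies (a). Our algorithm outputs a rule of this form.

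### 2.1 Connections to Mean-Field Equilibria and Dynamics

In Definition 2, a "buyer" stands for a class of identical small advertisers who share a multiplier. With one type and Poisson $N$, each entry faces a Poisson number of i.i.d. competitors. Conditions (b) and (c) are then the complementarity conditions of Balseiro et al. (2015), up to a rescaling of budgets. With fixed $N$, we obtain a finite-class version of the contextual model of Balseiro et al. (2022).

*Adaptive pacing* is the dual update of Balseiro and Gur (2019). Auctions arrive i.i.d. Buyer $i$ starts from $y_i^1=1$ and uses $\alpha_i^t=1/y_i^t$. After paying $z_i^t$ in auction $t$, she sets
$$y_i^{t+1}=\max\{1,\;y_i^t+\eta(z_i^t-B_i)\},$$
where $\eta\in(0,1]$ is the step size. Ties may be broken arbitrarily.

Since $z_i^t\le1/y_i^t$, the variable $y_i$ cannot increase while it exceeds $1/B_i$. Hence $y_i^t\le2/\beta$ at all times. We impose no hard stop on spending. Summing the update shows that spending in the first $T$ auctions is at most $TB_i+2/(\beta\eta)$.

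## 3 Hardness Results

We prove Theorem 3 by a reduction from Pure-Circuit. An instance has a set of nodes, each of which is the output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ subject to the following constraints.

- A NOT or NOR gate has one or two inputs. Its output is $0$ if some input is $1$, and is $1$ if all inputs are $0$.
- An NPURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal its negation.

This problem is PPAD-hard even when each node feeds at most two others (Deligkas et al., 2024; in this form, Chen and Li, 2025, Corollary 1).

Under elastic supply, a buyer's own multiplier affects what she pays, and this damps her reaction to other buyers. The construction needs the effect of one neighbor to outweigh that damping.

### 3.1 The Market

We use rational constants $\rho<r<1$, chosen below. The parameter $\delta$ is chosen last, and $O(\delta)$ may hide dependence on all the other constants. Put $\omega=1-r^{1+c}$ and define the *signal* $s_i\le1$ of buyer $i$ by
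$$\alpha_i^{1+c}=r^{1+c}+\omega s_i .$$
There are two kinds of goods. The buyers named below enter with probability $q$, and nobody else enters.

- A *wire* from a tail $k$ to a head $i$ has floor $0$, value $1$ for $i$, and value $\rho$ for $k$.
- The *anchor* of $i$ has floor $r$ and value $1$ for $i$.

The reduction uses only the following properties of expected payments. They hold for small $\delta$ under every allocation rule that satisfies (a).

- **(G1)** If both ends of a wire have multipliers at least $(1-\delta)r$, then up to $O(\delta)$ the head pays $C_H+\omega(\lambda_Hs_i+gs_k)$ and the tail pays $C_T+\omega\lambda_Ts_k$. Moreover $g>\lambda_H+\lambda_T$.
- **(G2)** For arbitrary multipliers, an end of a wire whose multiplier is the smaller of the two pays at most the amount in (G1) for $s_i=s_k=1$, plus $O(\delta)$.
- **(G3)** On her anchor, buyer $i$ pays nothing if $\alpha_i<(1-\delta)r$. Otherwise she pays at most $C_A+\omega\lambda_As_i+O(\delta)$, with equality up to $O(\delta)$ if $\alpha_i>r/(1-\delta)$.

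Here the slopes $g,\lambda_H,\lambda_T,\lambda_A$ are nonnegative and independent of $r$, and $C_A$ stays bounded away from zero as $r\to1$.

To verify these properties, note that $\xi$ falls within a factor $1-\delta$ of a given bid with probability $O(\delta)$. In (G1) the tail cannot beat the head, because $\rho<(1-\delta)^2r$. So (1) gives (G1) and (G3) with $C_A=qr^{1+c}$ and
$$\lambda_H=\lambda_A=\frac{qc}{1+c},\qquad g=\frac{q^2\rho^{1+c}}{1+c},\qquad\lambda_T=\frac{q(1-q)c\,\rho^{1+c}}{1+c}.$$
At $\rho=1$, the inequality $g>\lambda_H+\lambda_T$ reads $q>c(2-q)$, which is our hypothesis. We fix $\rho<1$ so that it still holds.

For (G2), recall that at $\alpha=\mathbf 1$ the head wins whenever she enters, and lowering bids cannot raise the price. If the tail has the smaller multiplier, she wins only when the head is absent and $\xi\le\rho/(1-\delta)$, and she then pays at most $\xi$.

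Now choose, in this order:

- a rational $h\in(0,1)$ with $\lambda:=\lambda_H+\lambda_T+h\lambda_A<g$;
- a number $\mu>1$ with $\mu\lambda<g$, and an even integer $L$ with $\mu^L\ge8$;
- a rational $r\in(\rho,1)$ with $2g\omega<hC_A/2$.

For each node $v$ of the circuit, create buyers $v_0,\dots,v_L$ and wires $v_0\to v_1\to\dots\to v_L$ of weight $1$. Whenever $u$ feeds $v$, add a wire $u_L\to v_0$ of weight $1/2$. Give each buyer an anchor of weight $h$. Goods are drawn with probabilities proportional to their weights. Normalizing divides all payments and budgets by the same number, so we work with the weights.

The wires into a buyer have total weight at most one, and so do the wires out of her. Let $I_i$ be the weighted sum of the signals at the tails of the wires into $i$. The expressions in (G1) and (G3) add up to
$$C_i+\omega(\lambda_is_i+gI_i)$$
for constants $C_i$ and $0\le\lambda_i\le\lambda$. We set
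$$B_i=C_i+\omega(\lambda_i/2+g\,t_i),$$
rounded to a rational within $\delta$. The threshold $t_i$ is $1/2$ for $v_1,\dots,v_L$. For $v_0$ it is $1/4$ if $v$ is the output of a NOT or NOR gate. For the two outputs of an NPURIFY gate it is $1/8$ and $3/8$.

### 3.2 Structure of Approximate Equilibria

Fix a $(\delta,\delta)$-approximate pacing equilibrium, where $\delta$ is a sufficiently small constant.

**Lemma 1.** *Every buyer has $\alpha_i\ge(1-\delta)r$.*

*Proof.* Let $i$ have the smallest multiplier, and suppose $\alpha_i<(1-\delta)r$. By (G2) and (G3),
$$S_i\le C_i-hC_A+\omega(\lambda_H+g+\lambda_T)+O(\delta)\le B_i-hC_A/2+O(\delta).$$
Thus $S_i<(1-\delta)B_i$ and $\alpha_i<1-\delta$, which contradicts (c). ∎

We can therefore fix $e=O(\delta)$ with three properties: all signals are at least $-e$; $s_i>e$ implies $\alpha_i>r/(1-\delta)$; and $s_i<1-e$ implies $\alpha_i<1-\delta$.

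**Lemma 2.** *Let $y\ge1/16$. If $I_i\ge t_i+y$, then $s_i\le\max(e,\frac12-\mu y)$. If $I_i\le t_i-y$, then $s_i\ge\min(1-e,\frac12+\mu y)$.*

*Proof.* By Lemma 1, (G1) and (G3),
$$S_i-B_i\le\omega\big(\lambda_i(s_i-\tfrac12)+g(I_i-t_i)\big)+O(\delta),$$
with equality up to $O(\delta)$ when $s_i>e$. If the first claim fails, then $S_i-B_i\ge\omega(g-\mu\lambda)/16-O(\delta)>0$, which violates (b). If the second fails, then $S_i-B_i\le-\omega(g-\mu\lambda)/16+O(\delta)<-\delta B_i$ while $\alpha_i<1-\delta$, which violates (c). ∎

### 3.3 Extracting a Solution of the Circuit

Label $v$ with $0$ if $s_{v_L}\le e$, with $1$ if $s_{v_L}\ge1-e$, and with $\bot$ otherwise.

Suppose $I_{v_0}\ge t_{v_0}+1/16$. By Lemma 2, $s_{v_0}\le\frac12-\frac1{16}$. Along the path, the signal switches to the other side of $\frac12$ at every step. Its distance from $\frac12$ after $k$ steps is at least $\min(\mu^k/16,\frac12-e)$. Hence $v$ is labeled $0$. Symmetrically, if $I_{v_0}\le t_{v_0}-1/16$, then $v$ is labeled $1$.

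At a NOT or NOR gate, an input labeled $1$ gives $I_{v_0}\ge\frac12-e$, so the output is $0$. If all inputs are $0$, then $I_{v_0}\le e$, so the output is $1$.

At an NPURIFY gate with input $u$, both outputs see the same number $I=s_{u_L}/2$. If $u$ is $0$, then $I\le e/2$ and both outputs are $1$. If $u$ is $1$, then $I\ge(1-e)/2$ and both outputs are $0$. In every case, either $I\ge1/4$ and the output with threshold $1/8$ is $0$, or $I<1/4$ and the other output is $1$.

The labeling solves the instance, and the market is built in polynomial time. This proves Theorem 3. ∎

## 4 Uniqueness, Convergence and Efficient Computation

We first prove monotonicity for each model (Sections 4.1 and 4.2). We then derive the three parts of Theorems 1 and 2 together.

Fix valid pairs $(\alpha,x)$ and $(\alpha',x')$, with vectors $S,W$ and $S',W'$. Let $w_i=\ln(\alpha_i'/\alpha_i)$ and $w_0=0$. We connect the two by the path $\alpha_ie^{\tau w_i}$, for $\tau\in[0,1]$. The *slope* of an entry is the $w_i$ of its owner.

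Consider one auction. For $\tau\in(0,1)$, rank its entries by bid. Break ties against the seller, and among the other entries by independent uniform keys drawn once. At $\tau=0$ and $\tau=1$, put first the entry chosen by $x$ and $x'$ respectively. Let $w_{(a)}(\tau)$ be the slope of the entry of rank $a$, or zero if there is none. We use two facts.

- **(P1)** The ranking changes finitely often, each $b_{(a)}$ is continuous, and between changes $\frac{d}{d\tau}b_{(a)}=w_{(a)}b_{(a)}$.
- **(P2)** The function $w_{(1)}$ is nondecreasing on $[0,1]$, and $b_{(2)}=b_{(1)}$ wherever it jumps.

Both hold because the logarithms of positive bids are affine in $\tau$. In particular, $w_{(1)}$ is a subgradient of the convex function $\ln b_{(1)}$.

Let $J\ge0$ be the sum, over the jumps of $w_{(1)}$ including those at the endpoints, of the size of the jump times $b_{(1)}$. Following $w_{(1)}b_{(2)}$ from $0$ to $1$ and taking expectations gives
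$$\langle S'-S,w\rangle=\mathbb EJ+\int_0^1\mathbb E\big[w_{(1)}w_{(2)}b_{(2)}\big]\,d\tau.\tag{2}$$

### 4.1 Monotonicity in Mean-Field Markets

**Lemma 3.** *In a mean-field market, with $D=\sum_iW_i|w_i|\min(1,e^{w_i})$,*
$$\langle S'-S,w\rangle\ge\frac{\min(D,1)^4}{384(2+\Lambda)^2}.$$

*Proof.* **Step 1: the integrand in (2) dominates a square.** Fix $\tau\in(0,1)$ and condition on $j$ and $N$. The product $w_{(1)}w_{(2)}$ vanishes unless the top two entries belong to buyers, so assume $N\ge2$.

For a draw $X$, including its key, write $w(X)$ for its slope and $b(X)$ for its bid. Let $U(X)$ be the probability that a fresh draw ranks below $X$, and put
$$\Phi(X)=b(X)\,U(X)^{N-2}\,\mathbf 1\{X\text{ ranks above the seller}\}\in[0,1].$$
A higher-ranked draw has a weakly larger $\Phi$. Two draws are the top two entries exactly when the lower of them beats the seller and the other $N-2$ draws. For independent draws $X,X'$ we therefore have
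$$
\begin{aligned}
\mathbb E\big[w_{(1)}w_{(2)}b_{(2)}\mid j,N\big]&=\binom N2\,\mathbb E\big[w(X)w(X')\min(\Phi(X),\Phi(X'))\big]\\
&=\binom N2\int_0^1\big(\mathbb E[w(X)\mathbf 1\{\Phi(X)>y\}]\big)^2dy\\
&\ge\binom N2\big(\mathbb E[w(X)\Phi(X)]\big)^2.
\end{aligned}\tag{3}
$$

Use hats for the *reduced auction*, in which the last draw is deleted. It has $N-1$ draws, so
$$\mathbb E[\hat w_{(1)}\hat b_{(1)}\mid j,N]=(N-1)\,\mathbb E[w(X)\Phi(X)].$$
Define $f(\tau)=\mathbb E[\mathbf 1\{N\ge2\}\hat w_{(1)}\hat b_{(1)}]$. Since $\binom N2\ge(N-1)^2/2$, Jensen's inequality and (2) give
$$\langle S'-S,w\rangle\ge\mathbb EJ+\frac12\int_0^1f(\tau)^2d\tau.\tag{4}$$

**Step 2: $f$ increases.** By (P1) and (P2) for the reduced auction, the increase of $f$ over any interval is at least the integral of
$$m(\tau)=\mathbb E\big[\mathbf 1\{N\ge2\}\hat w_{(1)}^2\hat b_{(1)}\big].$$
When $N\ge2$ and a buyer wins, the deleted draw is the winner with probability $1/N\le1/2$, by symmetry. Given $j$, an auction with $N=1$ has the law of a reduced auction with $N=2$. Hence
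$$\mathbb E[w_{(1)}^2b_{(1)}]\le(2+\Lambda)\,m(\tau).\tag{5}$$

**Step 3: one of the two terms in (4) is large.** Suppose that an entry of buyer $i$ wins at $\tau=0$ with bid $b$. Then $b_{(1)}\ge b\min(1,e^{w_i})$ along the whole path. Also $|w_i|\le|w_{(1)}(\tau)|+(w_{(1)}(\tau)-w_i)$, and the last term is a sum of jumps. Therefore
$$|w_i|\,b\min(1,e^{w_i})\le|w_{(1)}(\tau)|\,b_{(1)}(\tau)+J .$$
Take expectations, and use Cauchy–Schwarz with $b_{(1)}\le1$. For every $\tau\in(0,1)$ we get
$$D\le\big(\mathbb E[w_{(1)}^2b_{(1)}]\big)^{1/2}+\mathbb EJ .$$

If $\mathbb EJ\ge D/2$, then (4) proves the lemma. Otherwise (5) gives $m(\tau)\ge m_0:=D^2/(4(2+\Lambda))$ for all $\tau\in(0,1)$. Then
$$\int_0^1f^2\ge\frac12\int_0^1\!\!\int_0^1\big(f(\tau)-f(\tau')\big)^2d\tau\,d\tau'\ge\frac{m_0^2}{12},$$
and (4) again proves the lemma. ∎

### 4.2 Monotonicity in Finite Markets

Let $\psi(w)=e^w-1-w$. The quantity $\psi(w_i)$ is the Bregman divergence of $-\ln$ between $\alpha_i'$ and $\alpha_i$. Since $-\ln$ is $1$-strongly convex on $(0,1]$,
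$$\psi(w_i)\ge(\alpha_i'-\alpha_i)^2/2.\tag{6}$$

**Lemma 4.** *In every market, $\langle W'-W,w\rangle\ge\sum_iW_i\,\psi(w_i)$.*

*Proof.* In a given auction, let owner $i$ win with bid $b$ under $(\alpha,x)$, and let owner $k$ win with bid $b'$ under $(\alpha',x')$. Then $b\ge b'e^{-w_k}\ge b'(1-w_k)$ and $b'\ge be^{w_i}$. So $w_kb'-w_ib\ge b'-b-w_ib\ge b\,\psi(w_i)$. Take expectations. ∎

The next lemma replaces (3). Its proof adapts the classical telescoping proof of Hardy's inequality (Hardy et al., 1952).

**Lemma 5.** *Candidates $1,\dots,\ell$ carry real numbers $w_k$ and enter independently with probabilities $q_k\le q<1$. Let $Y_1$ and $Y_2$ be the numbers carried by the first and second entrant, or zero if there is no such entrant. Then*
$$\mathbb E[Y_1Y_2]\ge-c_q\,\mathbb E[Y_1^2].$$

*Proof.* Define
$$Q_k=\prod_{i\le k}(1-q_i),\qquad p_k=Q_{k-1}q_k,\qquad A_k=\sum_{i\le k}\frac{q_iw_i}{1-q_i}.$$
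Candidate $k$ is first with probability $p_k$. Candidates $i<k$ are first and second with probability $p_kq_i/(1-q_i)$. So $\mathbb E[Y_1^2]=\sum_kp_kw_k^2$ and $\mathbb E[Y_1Y_2]=\sum_kp_kw_kA_{k-1}$.

Expanding the square gives
$$Q_kA_k^2-Q_{k-1}A_{k-1}^2=p_k\Big(\frac{w_k^2}{1-q_k}-(w_k-A_{k-1})^2\Big).$$
The left sides sum to $Q_\ell A_\ell^2\ge0$. Hence $\sum_kp_k(w_k-A_{k-1})^2\le\mathbb E[Y_1^2]/(1-q)$. By Cauchy–Schwarz,
$$\mathbb E[Y_1^2]-\mathbb E[Y_1Y_2]=\sum_kp_kw_k(w_k-A_{k-1})\le\frac{\mathbb E[Y_1^2]}{\sqrt{1-q}}.\qquad∎$$

**Lemma 6.** *In a $(q,c)$-market, let $\sigma=(c-c_q)/(1+c)$, which may be negative. Then*
$$\langle S'-S,w\rangle\ge\sigma\,\langle W'-W,w\rangle .$$

*Proof.* Let $z(\tau)=w_{(1)}(b_{(2)}-\sigma b_{(1)})$. We must show that $\mathbb Ez(1)\ge\mathbb Ez(0)$. Since $\sigma<1$, (P2) gives $z(0)\le z(0+)$ and $z(1-)\le z(1)$. By bounded convergence, it suffices to show that $\mathbb Ez$ is nondecreasing on $(0,1)$.

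Use bars for the auction whose reserve is just the floor $r_j$. Averaging over $\xi$ with (1) gives $\mathbb Ez(\tau)=\mathbb E\bar z(\tau)$, where
$$\bar z=\frac{\bar w_{(1)}}{1+c}\Big(c_q\,\bar b_{(1)}^{1+c}+\bar b_{(2)}^{1+c}\Big).$$
The jumps of $\bar z$ are nonnegative. Between them, its derivative is
$$c_q\bar w_{(1)}^2\bar b_{(1)}^{1+c}+\bar w_{(1)}\bar w_{(2)}\bar b_{(2)}^{1+c}=\int_0^1\Big(c_q\bar w_{(1)}^2\mathbf 1\{\bar b_{(1)}>t\}+\bar w_{(1)}\bar w_{(2)}\mathbf 1\{\bar b_{(2)}>t\}\Big)\,d(t^{1+c}).$$

Fix $\tau$ and $t$, and condition on the type and on one key per buyer. List, in rank order, the buyers whose entries would exceed $t$ and rank above the floor. For these candidates the integrand equals $c_qY_1^2+Y_1Y_2$, because the seller has slope zero. By Lemma 5, its expectation over the entry coins is nonnegative. ∎

### 4.3 Existence and Uniqueness

**Lemma 7.** *Every mean-field market and every $(q,c)$-market has a pacing equilibrium.*

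*Proof.* We use a limiting argument like that of Conitzer et al. (2022b). In the $\delta$-perturbation ties have probability zero, so spending is a continuous function $\tilde S(\alpha)$. Apply Brouwer's theorem to the projection of $\alpha+B-\tilde S(\alpha)$ onto $[\beta/2,1]^n$. Since $\tilde S_i\le\alpha_i$, a fixed point has no coordinate equal to $\beta/2$. It is therefore an equilibrium of the perturbed market.

Let $\delta\to0$. Viewed as vectors of winning probabilities, the allocation rules of the original market form a closed, bounded, convex subset of an $L^2$ space. Along a subsequence, the multipliers converge and the induced allocation rules converge weakly. Bids and prices converge uniformly, and the expected number of entries is finite. So spending converges, and the expected gap between the highest and the winning bid is zero in the limit. The limit satisfies (a), (b) and (c) exactly. ∎

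Fix an equilibrium $(\alpha^*,x^*)$, with vectors $S^*,W^*$. It satisfies $\alpha_i^*\ge B_i\ge\beta$. For a valid pair, define
$$\Gamma(\alpha,x)=\sum_i\big(S_i(\alpha,x)-B_i\big)\ln\frac{\alpha_i}{\alpha_i^*}.$$
Let $\kappa=\beta^8/(10^5(2+\Lambda)^2)$ for a mean-field market, and $\kappa=\sigma\beta/4$ for a $(q,c)$-market with $c>c_q$.

**Lemma 8.** *In both cases, every valid pair with $\alpha\in[\beta/2,1]^n$ satisfies $\Gamma(\alpha,x)\ge\kappa\|\alpha-\alpha^*\|_\infty^4$.*

*Proof.* Take the path from $\alpha^*$ to $\alpha$, so that $w_k=\ln(\alpha_k/\alpha_k^*)$. If $S_k^*<B_k$, then $\alpha_k^*=1$ and $w_k\le0$. Hence
$$\Gamma=\langle S-S^*,w\rangle+\sum_k(B_k-S_k^*)|w_k|.$$
The first term is nonnegative by Lemmas 3, 4 and 6, and so is every term of the sum.

Let $i$ attain $d=\|\alpha-\alpha^*\|_\infty$, so that $|w_i|\ge d$. If $S_i^*\le B_i/2$, the sum is at least $\beta d/2\ge\kappa d^4$. Otherwise $W_i^*\ge\beta/2$. In a mean-field market this gives $D\ge\beta^2d/4$, and Lemma 3 applies. In a $(q,c)$-market, Lemmas 4 and 6 and inequality (6) give $\langle S-S^*,w\rangle\ge\sigma\beta d^2/4\ge\kappa d^4$. ∎

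Now let $(\alpha,x)$ be any equilibrium. If $S_i\ne B_i$, then $S_i<B_i$ and $\alpha_i=1\ge\alpha_i^*$. So $\Gamma(\alpha,x)\le0$, and Lemma 8 gives $\alpha=\alpha^*$. This proves part 1 for Theorems 1 and 2.

### 4.4 Convergence of Adaptive Pacing

The update is additive in $y=1/\alpha$, whereas monotonicity holds in $\ln\alpha$. An entropic potential connects the two. Let $y_i^*=1/\alpha_i^*$ and
$$V(y)=\sum_iV_i(y_i),\qquad V_i(y_i)=y_i\ln\frac{y_i}{y_i^*}-y_i+y_i^* .$$
We have $V_i=y_i\,\psi(\ln(\alpha_i/\alpha_i^*))$, and $V_i''\le1$ on $[1,\infty)$. Along the dynamics, $|y_i-y_i^*|\le2\beta^{-2}|\alpha_i-\alpha_i^*|$. Together with (6), these facts give
$$\tfrac12\|\alpha-\alpha^*\|_2^2\le V\le2n\beta^{-4}\|\alpha-\alpha^*\|_\infty^2.\tag{7}$$

Extend $V_i$ to the left of $1$ by its tangent, whose slope is nonpositive. Then $V_i'$ is $1$-Lipschitz on $\mathbb R$, and truncating at $1$ does not increase $V_i$. Since $V_i'(y_i^t)=-\ln(\alpha_i^t/\alpha_i^*)$ and $|z_i^t-B_i|\le1$,
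$$\mathbb E[V(y^{t+1})\mid\text{past}]\le V(y^t)-\eta\,\Gamma(\alpha^t,x^t)+n\eta^2/2,$$
where $x^t$ is the allocation rule used in round $t$. Put $a_t=\mathbb EV(y^t)$ and $\kappa'=\kappa\beta^8/(4n^2)$. Lemma 8, (7) and Jensen's inequality yield
$$a_{t+1}\le a_t-\eta\kappa'a_t^2+n\eta^2/2 .$$

Let $\varepsilon\in(0,1)$ and $\eta=\kappa'\varepsilon^2/n$. If $a_t\ge\varepsilon$, then $a_{t+1}\le a_t-\eta\kappa'\varepsilon^2/2$. If $a_t<\varepsilon$, then $a_{t+1}\le2\varepsilon$. Since $a_1\le2n\beta^{-4}$, we obtain
$$\mathbb E\|\alpha^t-\alpha^*\|_2^2\le2a_t\le4\varepsilon\qquad\text{for all }t\ge1+\frac{4n^2}{\beta^4\kappa'^2\varepsilon^4}.$$
Rescaling $\varepsilon$ proves part 3 for Theorems 1 and 2.

### 4.5 A Polynomial-Time Algorithm

Let $\zeta=0$ for a mean-field market. For a $(q,c)$-market, let $\zeta\in[0,1]$ be a rational with $\zeta\ge-\sigma$. By Lemmas 3, 4 and 6, the vector $S+\zeta W$ is monotone in $\ln\alpha$, both in the market and in its perturbations.

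**Lemma 9.** *For an explicit market and such a $\zeta$, one can compute a pair that satisfies Definition 1 with $S_i+\zeta W_i$ in place of $S_i$. The running time is polynomial in the input size, $\log(1/\delta)$ and $\log(1/\gamma)$.*

*Proof.* Take the $\delta'$-perturbation with $\delta'=\min(\delta,\gamma\beta/8)$. Let $R=\lceil\ln(8/\beta)\rceil$ and $\mathcal K=[-R,0]^n$. For $u\in\mathcal K$ and $\alpha=e^u$, define the monotone map
$$F(u)=\tilde S(\alpha)+\zeta\tilde W(\alpha)-(1-\gamma/2)B,$$
where tildes refer to the perturbed market.

*Lipschitz continuity.* Moving $u$ by $h$ in the sup norm moves each bid by at most $h$. It changes the ranking only if two log-bids are within $2h$ of each other, which has probability at most $4h/\delta'$ for each pair of entries. So there is a number $M\ge1$ of polynomial bit length that bounds the Euclidean Lipschitz constant of $F$, the norm of $F$, and the diameter of $\mathcal K$.

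*Evaluation.* Fix a type. Let $\pi(t)$ be the probability that a given entry wins when it bids $t$. With bid $b$, it contributes $b\pi(b)$ to $\tilde W$ and $b\pi(b)-\int_0^b\pi$ to $\tilde S$. Perturbed bids have piecewise linear distribution functions. Hence, on polynomially many intervals, $\pi$ is a polynomial of polynomial degree (fixed $N$), such a polynomial times $t^c$ (finite markets), or the exponential of an affine function (Poisson $N$). All the integrals have closed forms. So $F$ can be evaluated within any $\nu>0$ in time polynomial in the input size and $\log(1/\nu)$.

*Cutting planes.* By Brouwer's theorem there is $u^*\in\mathcal K$ with $\langle F(u^*),u-u^*\rangle\ge0$ on $\mathcal K$. By monotonicity,
$$\langle F(u),u-u^*\rangle\ge0\qquad\text{for all }u\in\mathcal K.\tag{8}$$
Set $\epsilon=\gamma\beta/(24M)$ and $\nu=\epsilon^2/4$. Run the ellipsoid method (Grötschel et al., 1988), cutting off centers outside $\mathcal K$ with a facet.

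At a center $u\in\mathcal K$, compute $\hat F$ within $\nu$ of $F(u)$, and let $u^+$ be the projection of $u-\hat F/(2M)$ onto $\mathcal K$. Stop if $\|u-u^+\|\le\epsilon$. Otherwise, the projection inequality gives $\langle\hat F,u-u^+\rangle\ge2M\|u-u^+\|^2$, and therefore
$$\langle F(u^+),u-u^+\rangle\ge M(\epsilon^2-\nu).$$
Adding (8) at $u^+$ gives the same bound for $\langle F(u^+),u-u^*\rangle$.

Compute $\hat F^+$ within $\nu$ of $F(u^+)$. Every $u'\in\mathcal K$ within $\nu$ of $u^*$ satisfies $\langle\hat F^+,u-u'\rangle\ge M(\epsilon^2-3\nu)>0$. Cutting with $\hat F^+$ thus always retains a fixed set of volume at least $(\nu/\sqrt n)^n$. So the method stops after polynomially many steps.

*The output.* Consider the final $u$ and a coordinate $i$.

- If the projection did not clip it, then $|\hat F_i|\le2M\epsilon$.
- If it was clipped at $0$, then $\hat F_i<0$ and $u_i\ge-\epsilon$.
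- It was not clipped at $-R$. That would require $\hat F_i>0$ and $u_i\le-R+\epsilon$, but the latter gives $F_i(u)\le2e^{u_i}-\beta/2<-\nu$.

So $F_i(u)\le\gamma\beta/8$ always, and $F_i(u)\ge-\gamma\beta/8$ unless $\alpha_i\ge1-\epsilon$.

Round $\alpha$ upward to rationals in $(0,1]$, changing $F$ by at most $\gamma\beta/8$, and let the highest perturbed bid win. Computing payments from unperturbed bids changes $S_i+\zeta W_i$ by at most $2\delta'\le\gamma\beta/4$. The three errors sum to at most $\gamma B_i/2$, so (a), (b) and (c) hold. ∎

Taking $\zeta=0$ proves part 2 for Theorems 1 and 2.

*Proof of Corollary 1.* For $q\le1/2$ we have $-\sigma\le c_q\le q$, so Lemma 9 applies with $\zeta=q$. Conditions (a) and (b) follow at once. When a buyer wins with bid $b$, the price is at least $\min(b,r_j)\ge b/H$. Hence $W_i\le HS_i$. If $\alpha_i<1-\gamma$, then $(1+qH)S_i\ge(1-\gamma)B_i$, and so $S_i\ge(1-\gamma-qH)B_i$. ∎

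## 5 Conclusion

Second-price pacing is tractable when the bidders of each auction are sampled independently from a population, however their values depend on the good. In finite markets with entry probability at most $q$, the transition between tractability and hardness occurs at a supply elasticity of $q/2+O(q^2)$.

Several questions remain. We have not determined the complexity for $c$ between $q/(2-q)$ and $c_q$. Our convergence bound is a polynomial of high degree, and it does not cover the sign-based update of Borgs et al. (2007). It would also be interesting to know whether random participation helps buyers with return-on-spend constraints.

## Appendix A: Proof of Theorem 4

Normalize $\sum_a\theta_a=1$, set $\theta_a=0$ for $a>K$, and let $\Delta_a=\theta_a-\theta_{a+1}$. We modify Definition 2 so that each type specifies a finite list of entries of owner $0$. These are the fixed outside bids. A reserve price corresponds to $K$ equal ones.

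An allocation rule now orders all the entries. The entry in position $a$ pays the VCG price
$$P_a=\sum_{k>a}\Delta_{k-1}b_{(k)} .$$
Condition (a) becomes the requirement that an entry precede another only if it bids at least $1-\delta$ times as much. Conditions (b) and (c) are unchanged, with $S_i$ the expected total payment of the entries of $i$. The price $P_a$ is nonincreasing in $a$, nondecreasing in every bid, and at most $\theta_ab_{(a)}$.

**Convex weights.** Suppose that $\Delta$ is nonincreasing. Along the path of Section 4, follow $z=\sum_aw_{(a)}P_a$, using the orders given by $x$ and $x'$ at the endpoints. Entries that are tied at some $\tau$ are ordered by increasing slope just before $\tau$, and by decreasing slope just after. By the rearrangement inequality, all jumps of $z$ are nonnegative, including those at the endpoints.

Between jumps, the derivative of $z$ is $\sum_{a<k}\Delta_{k-1}w_{(a)}w_{(k)}b_{(k)}$, to which only pairs of buyers' entries contribute. Given $j$ and $N\ge2$, let $n(X)$ be the number of entries that rank above $X$ among the outside bids and $N-2$ fresh draws. Put
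$$\Phi(X)=b(X)\,\mathbb E[\Delta_{1+n(X)}\mid X].$$
Since $\Delta$ is nonincreasing, a higher-ranked draw has a weakly larger $\Phi$. The expected derivative is therefore
$$\binom N2\mathbb E\big[w(X)w(X')\min(\Phi(X),\Phi(X'))\big],$$
which is nonnegative as in (3). So $S$ is monotone in $\ln\alpha$.

The proof of Lemma 9 now applies with $\zeta=0$. We still have $S_i\le\alpha_i$ for valid pairs, and the perturbation changes total payments by at most $\delta'$. The function $\pi(t)$ becomes the expected slot weight obtained by bidding $t$. It is piecewise a polynomial, or a polynomial times the exponential of an affine function, so the integrals again have closed forms.

**Non-convex weights.** Suppose that $\Delta_{\ell+1}>\Delta_\ell$. We construct goods with $N=2$ that satisfy (G1)–(G3) with $c=0$, so that $\alpha_i=r+\omega s_i$. Sections 3.1–3.3 then apply unchanged. Fix a rational $\rho<1$ with $\rho^2\Delta_{\ell+1}>\Delta_\ell$.

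A *wire* has $\ell-1$ outside bids equal to $1$ and one equal to $\rho/2$. Each of its two draws is, with equal probability, the head $i$ with value $1/2$ or the tail $k$ with value $\rho^2/2$. In the range of (G1), entries of the head precede the bid $\rho/2$ and entries of the tail follow it. The non-constant parts of the payments are as follows.

| Draws | Probability | Head pays | Tail pays |
|---|---|---|---|
| head, head | $1/4$ | $\Delta_\ell\,\alpha_i/2$ | $0$ |
| one of each | $1/2$ | $\Delta_{\ell+1}\rho^2\alpha_k/2$ | $0$ |
| tail, tail | $1/4$ | $0$ | $\Delta_{\ell+1}\rho^2\alpha_k/2$ |

So $\lambda_H=\Delta_\ell/8$, $g=\rho^2\Delta_{\ell+1}/4$ and $\lambda_T=\rho^2\Delta_{\ell+1}/8$. The choice of $\rho$ gives $g>\lambda_H+\lambda_T$, which proves (G1).

For (G2), note that at $\alpha=\mathbf 1$ the head already holds the best positions she can ever obtain. If the tail has the smaller multiplier, her entries come last, as they do at $\alpha=\mathbf 1$. In both cases, lowering bids cannot raise the payment.

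The *anchor* of $i$ has $K$ outside bids equal to $r$, and both draws belong to $i$ with value $1$. If $\alpha_i<(1-\delta)r$, her entries receive no slot and pay nothing. Otherwise she pays at most $P_1+P_2$, with equality if $\alpha_i>r/(1-\delta)$. Up to $O(\delta)$,
$$P_1+P_2=(\theta_1+\theta_2)r+\omega\Delta_1s_i .$$
This is (G3), and it completes the proof. ∎
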